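# What Is Unlabeled Data Worth in Preference-Directed Diffusion? A $d^{3/4}$ Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reward-directed diffusion generates designs with a prescribed reward. It learns from unlabeled designs and from labels, which are either numerical ratings or pairwise preferences. Existing guarantees treat the two kinds of labels alike. We show that this parity depends on the unlabeled data. Consider a linear reward and a Gaussian latent variable of dimension $d$ with unknown covariance. Given about $2d$ unlabeled designs, $n\gg\sqrt d$ labels of either kind suffice to meet a target reward with vanishing relative error. Given at most $d^{1-\delta}$ unlabeled designs, $n\gg\sqrt d$ ratings still suffice, but Bradley–Terry comparisons suffice if and only if $n\gg d^{3/4}$. Thurstone comparisons fail even at $n=d^{1-\delta}$. The optimal method corrects the conditioning value using the skewness of held-out reward margins. We also show that the signal strength of logistic regression with unknown covariance has minimax rate $\min\{1,d^{3/2}/n^2\}$ for $n\le d^{1-\delta}$. This lowers the dimension exponent of Kong and Valiant, which tends to one at high accuracy, to the optimal $3/4$.

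## 1 Introduction

Conditional diffusion models turn data-driven optimization into sampling. One fits a reward model on $n_2$ labeled examples, pseudo-labels $n_1$ unlabeled designs, trains a conditional score, and generates at a target reward $a$. Li et al. (2024) analyze this procedure for designs with a $d$-dimensional latent subspace. They bound the gap between $a$ and the mean true reward of the generated designs. Their bounds for ratings and for Bradley–Terry comparisons nearly coincide, and they conclude that little is lost by using preferences.

Those bounds are informative when both datasets are larger than $d$, and they charge the two datasets separately. They leave open whether one kind of data can substitute for the other. We ask:

> *Are preferences as good as ratings by themselves, or only in the presence of unlabeled data? Without that data, how many comparisons does it take to meet a target reward?*

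**Our Approach.** Far fewer than $d$ labels reveal a direction in which the reward increases. The difficulty is deciding how far to move along it. Comparisons understate the slope in every direction by a factor that depends on the total variance $s$ of the reward, most of which lies in directions not yet learned. The usual estimate of $s$ inverts the latent covariance, which is where unlabeled data enter.

We obtain $s$ without an inverse. Score the winner and the loser of each held-out comparison with a crude reward model, and take the difference. Under Bradley–Terry, the third cumulant of this margin divided by the cube of its mean is a strictly increasing function of $s$ alone. Under Thurstone's model it is constant.

**Contributions.** The table shows when the relative error can tend to zero. Here $\delta>0$ is any fixed number, and the latent condition number is bounded by a sufficiently large constant.

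| Labels | $n_1\le d^{1-\delta}$ | $n_1\ge 2d+8$ |
|---|---|---|
| Real-valued | $n_2\gg d^{1/2}$ suffices | $n_2\gg d^{1/2}$ suffices |
| Bradley–Terry | **if and only if $n_2\gg d^{3/4}$** | $n_2\gg d^{1/2}$ suffices |
| Thurstone | **impossible for $n_2\le d^{1-\delta}$** | $n_2\gg d^{1/2}$ suffices |

1. We prove the $d^{3/4}$ threshold (Theorem 4). A conditional diffusion model attains it, and the lower bound covers every generator.
2. We show that the logistic and probit links have polynomially different label complexities (Theorem 5).
3. We determine the minimax rate for estimating $s$, and hence for the signal strength of logistic regression with unknown covariance (Theorem 3).

The $d^{1/2}$ entries follow from standard moment calculations (Proposition 6). They are included to establish the separations.

## 2 Related Work

### 2.1 Reward-Directed Diffusion

The model, the pseudo-labeling procedure and the sub-optimality gap come from Yuan et al. (2023) and Li et al. (2024). Their reward-learning term is $o(a)$ only when $n_2\gg d$. Moitra et al. (2026) study the computational cost of steering when the reward and scores are given. Choosing an input so that an unknown linear response equals a target is the classical control problem (Berger et al., 1982).

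### 2.2 Comparisons and Ratings

Comparisons match numerical labels, up to link-dependent factors, in parameter estimation (Shah et al., 2016) and offline policy learning (Zhu et al., 2023; Ren and Xie, 2026). Our separation occurs at constant signal strength, with too few labels to learn the reward vector.

### 2.3 Signal Strength Estimation

For linear regression with known covariance, order $\sqrt d$ samples suffice (Dicker, 2014). With unknown covariance, $d^{1-\delta}$ samples do not give consistency (Verzelen and Gassiat, 2018).

The closest work is Kong and Valiant (2018). For unknown, well-conditioned covariance, they estimate the optimal prediction error to accuracy $\epsilon$ from $\mathrm{polylog}(1/\epsilon)\,d^{1-1/\log(1/\epsilon)}$ samples. They do so for both linear and logistic models, and prove the exponent optimal in the linear case. Theorem 3 shows that the logistic case is polynomially easier. Other estimators of logistic signal strength start from the maximum likelihood problem (Sur and Candès, 2019; Chen and Mazumdar, 2026) or use moments under proportional asymptotics (Chen et al., 2024).

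Our lower bound borrows several devices:

- matching spectral moments (Verzelen and Gassiat, 2018; Kong and Valiant, 2018);
- Hermite bounds for hidden directions (Diakonikolas et al., 2017);
- splitting Gaussian noise (Brennan et al., 2018);
- iterated conditioning (Bolthausen, 2014);
- second moments in spiked models (Perry et al., 2018).

## 3 Problem Setup

A design is $x=Az$, where $A\in\mathbb R^{D\times d}$ has orthonormal columns and $z\sim\mathsf N(0,\Sigma)$. The reward is
$$f^*(x)=\beta^\top A^\top x+h^*(|x-AA^\top x|),\qquad h^*\le0,\quad h^*(0)=0.$$
All of $A,\Sigma,\beta,h^*$ are unknown. Write $s=\beta^\top\Sigma\beta$ for the reward variance.

**Assumption 1.** For known constants $\lambda>0$ and $0<s_-<s_+$, we have $\lambda I\preceq\Sigma\preceq I$ and $s\in[s_-,s_+]$.

Li et al. normalize $|\beta|=1$, which gives $s\in[\lambda,1]$. We do not assume that the learner knows $|\beta|$.

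The learner receives $n_1$ unlabeled designs and $n_2$ labeled examples, all independent.

- **Real-valued reward.** An example is a design together with its reward plus centered Gaussian noise, of unknown variance at most one.
- **Human preference.** An example is a pair of independent designs together with the winner. If the first design's reward exceeds the second's by $t$, it wins with probability $1/(1+e^{-t})$ (Bradley–Terry) or $\Phi(t)$ (Thurstone).

A generator maps the data and a target $a\ne0$ to a distribution $\hat P$ with finite mean. Its sub-optimality is $\mathrm{SubOpt}(\hat P;a)=a-\mathbb E_{x\sim\hat P}f^*(x)$. Overshooting makes this gap negative, so we measure its magnitude:
$$\mathcal R=\inf_{\text{generators}}\ \sup_{\text{instances}}\ |a|^{-1}\big(\mathbb E\,\mathrm{SubOpt}(\hat P;a)^2\big)^{1/2}.$$
Always returning $x=0$ shows that $\mathcal R\le1$. Our bounds are uniform in $a$ and $D$.

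**Notation.** Put $n=n_2$ and $N=n_1+n_2$. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. Symbols $G,G',G_t,\dots$ denote independent standard Gaussian variables or matrices. Constants $C$ may depend on $\lambda$ and $s_\pm$, and in lower bounds on $\delta$.

## 4 Reward-Directed Generation with a Skewness Correction

### 4.1 The Law of a Comparison

Write the winning probability at reward difference $\sqrt2\,t$ as $(1+F(t))/2$. In both preference models,
$$(1+F(t))/2=\mathbb E\,\Phi(t/\sqrt\Omega)$$
for a positive random variable $\Omega$ with finite mean. For Thurstone, $\Omega=1/2$. For Bradley–Terry, this is the representation of the logistic law as a nondegenerate Gaussian scale mixture (Andrews and Mallows, 1974). Define
$$I_k(s)=\mathbb E(s+\Omega)^{-k/2},\qquad c(s)=\sqrt{2/\pi}\,I_1(s),\qquad \kappa(s)=2-\frac\pi2\,\frac{I_3(s)}{I_1(s)^3}.$$

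**Lemma 1.** Let $w=(z^{\rm win}-z^{\rm lose})/\sqrt2$ and $v=(z^{\rm win}+z^{\rm lose})/\sqrt2$. Then $w$, $v$ and the winner's index are independent. The index is uniform and $v\sim\mathsf N(0,\Sigma)$. Moreover,
$$w=S\mu+w^\perp,\qquad \mu=c(s)\Sigma\beta,\qquad \mu^\top\Sigma^{-1}\mu=s\,c(s)^2, \tag{1}$$
where $w^\perp\sim\mathsf N\big(0,\Sigma-\mu\mu^\top/(s\,c(s)^2)\big)$ is independent of the scalar $S$.

The law of $S$ depends only on $s$. It has mean $1$, second moment $1/(s\,c(s)^2)$ and third cumulant $\kappa(s)$. For Bradley–Terry, $\kappa'>0$. For Thurstone, $\kappa$ is constant and $S\overset{d}{=}\sqrt{\pi/2}\,|G|+\sqrt{\pi/(4s)}\,G'$.

Appendix A.1 contains the proof.

### 4.2 Meta Algorithm

The algorithm uses only linear combinations and inner products of designs, so we identify $x$ with $z$ in its analysis. Let $n\ge6$ and $p_0=\lambda s_-c(s_-)^2$.

**Algorithm 1 (Bradley–Terry feedback).** The inputs are the two datasets, the target $a$, and a noise level $\nu\in[0,1]$.

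1. **Preprocessing.** Form $w_i,v_i$ from each comparison. Let $x_1,\dots,x_N$ be the unlabeled designs together with the $v_i$.
2. **Reward learning.** Let $\hat\mu$ be the average of the first $\lfloor n/2\rfloor$ vectors $w_i$.
3. **Skewness correction.** On the remaining $k$ comparisons, compute the margins $t_i=\hat\mu^\top w_i$ and their average $\bar t$. Set
$$\hat p=\max\{\bar t,p_0\},\qquad \hat k_3=\frac{k}{(k-1)(k-2)}\sum_i(t_i-\bar t)^3.$$
Let $\hat s\in[s_-,s_+]$ minimize $|\kappa(\hat s)-\hat k_3/\hat p^3|$.
4. **Pseudo labeling.** Set $y_j=\hat\mu^\top x_j+\nu G_j$, and fit a conditional score to the pairs $(x_j,y_j)$.
5. **Conditioned generation.** Sample at the conditioning value $a'=a\,c(\hat s)\,\overline{y^2}/\hat p$, where $\overline{y^2}=N^{-1}\sum_jy_j^2$.

### 4.3 Conditional Score Matching

We use the Ornstein–Uhlenbeck forward process and the encoder–decoder scores of Li et al.,
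$$\big(V\psi(V^\top x,y,t)-x\big)/(1-e^{-t}).$$
Here $V\in\mathbb R^{D\times d}$ has orthonormal columns and $\psi$ is linear in its first two arguments. We analyze the exact backward process, with no initialization, discretization or early-stopping error. Bars denote averages over the training pairs.

**Proposition 2.** The minimizer of the empirical denoising loss generates, at conditioning value $a'$, the law
$$\mathsf N\big(a'\,\overline{yx}/\overline{y^2},\ \hat C\big),\qquad \hat C=\overline{xx^\top}-\overline{yx}\;\overline{yx}^\top/\overline{y^2}.$$
This law is supported on the latent subspace, so it incurs no off-support penalty.

The proof is in Appendix A.1. This Gaussian can also be sampled directly.

## 5 Statistical Analysis of the Reward Variance

**Theorem 3 (Minimax rate for the signal strength).** Consider Bradley–Terry feedback under Assumption 1.

(i) For all $n_1\ge0$ and $n\ge6$,
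$$\big(\mathbb E(\hat s-s)^2\big)^{1/2}\le C\big(d^{3/2}/n^2+n^{-1/2}\big).$$

(ii) Fix $\delta\in(0,1)$. There is $\lambda_\delta>0$, depending only on $\delta$ and $s_\pm$, with the following property. If $\lambda\le\lambda_\delta$, $d$ is large and $N\le d^{1-\delta}$, then every estimator of $s$ has worst-case root mean squared error at least $C^{-1}\min\{1,d^{3/2}/n^2\}$.

The two parts are proved in Appendices A.2 and B.3. They match because $\hat s$ is bounded and $n^{-1/2}\le d^{3/2}/n^2$ when $n\le d$.

**Remark (Logistic regression).** Suppose $x\sim\mathsf N(0,\Sigma)$ and $y\in\{\pm1\}$ follows a logistic model with coefficient $\sqrt2\,\beta$. Then $yx$ has the law of $w$. Since $\hat s$ uses only the $w_i$, both parts apply. The optimal classification error is a smooth function of $s$ with nonzero derivative. Under Assumption 1, it can therefore be estimated to accuracy $\epsilon$ from $O(d^{3/4}\epsilon^{-1/2}+\epsilon^{-2})$ samples.

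## 6 Optimization Theory

### 6.1 Results under Human Preference

In the next two theorems, $\lambda_0>0$ is a constant depending only on $s_\pm$.

**Theorem 4 (The $d^{3/4}$ law).** Consider Bradley–Terry feedback under Assumption 1.

(i) For all $n_1\ge0$ and $n\ge6$, Algorithm 1 satisfies
$$\big(\mathbb E\,\mathrm{SubOpt}(\hat P;a)^2\big)^{1/2}\le C|a|\big(d^{3/2}/n^2+n^{-1/2}\big).$$

(ii) Fix $\lambda\le\lambda_0$ and $\delta\in(0,1)$. Along any sequence with $d\to\infty$ and $n_1\le d^{1-\delta}$,
$$\mathcal R\to0\quad\text{if and only if}\quad n/d^{3/4}\to\infty.$$

**Theorem 5 (Thurstone feedback).** Consider Thurstone feedback under Assumption 1. Fix $\lambda\le\lambda_0$ and $\delta\in(0,1)$. Along any sequence with $d\to\infty$ and $N\le d^{1-\delta}$, we have $\liminf\mathcal R>0$.

Appendix A.2 proves the upper bound, and Appendix B proves the lower bounds.

### 6.2 Results under Real-Valued Reward or Abundant Unlabeled Data

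**Proposition 6.** Under Assumption 1, $\mathcal R\le C(\sqrt d/n+n^{-1/2})$ in each of the following cases:

- (i) real-valued labels, with any $n_1\ge0$;
- (ii) either preference model, with $N\ge2d+8$.

The proof is in Appendix A.3.

**Implications and Discussions:**

1) Unlabeled designs do not change the Bradley–Terry threshold until there are $d^{1-o(1)}$ of them. Once there are $2d+8$, they save a factor of at least order $d^{1/4}$ in comparisons.

2) Theorem 4(ii) does not follow from Theorem 3(ii), because a generator need not estimate $s$. The vectors $\hat\mu$ and $\overline{yx}/\hat p$ have rewards close to $s\,c(s)$ and $1/c(s)$. A linear combination of them can meet the target at two values of $s$ without distinguishing those values. We show that, on the hard instances, every attainable reward is close to a linear combination of four functions of $s$. The constant function is not such a combination.

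3) When $N<d$, the generated law lives in the span of the data. Our guarantees concern its mean reward and its support, and make no claim about its distance to the true conditional law.

4) We do not determine the exact decay of $\mathcal R$ above the threshold, or the transition within $n_1=d^{1-o(1)}$. The lower bounds do not cover condition numbers close to one.

## Appendix A. Proofs of the Upper Bounds

### A.1 Proofs of Lemma 1 and Proposition 2

*Lemma 1.* The sum and difference of the pair are independent Gaussians, and the outcome depends only on the difference. Since $F$ is odd, given either winning index, $w$ has density $1+F(\beta^\top w)$ relative to $\mathsf N(0,\Sigma)$. This tilt affects only $S_0=\beta^\top w/\sqrt s$. The Gaussian residual $w^\perp=w-\Sigma\beta S_0/\sqrt s$ stays independent of $S_0$.

The mixture representation gives $\mathbb EF'(\sqrt sG)=c(s)$. Gaussian integration by parts and the heat equation then give
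$$\mathbb ES_0=\sqrt s\,c,\qquad \mathbb ES_0^2=1,\qquad \mathbb E(S_0^3-3S_0)=s^{3/2}\,\mathbb EF'''(\sqrt sG)=2s^{3/2}c'.$$
Taking $S=S_0/(\sqrt s\,c)$ yields (1), and the third cumulant of $S$ is $2+2c'/c^3=\kappa$. Since $I_k'=-\tfrac k2I_{k+2}$,
$$\kappa'=\frac{3\pi}4\,\frac{I_1I_5-I_3^2}{I_1^4}.$$
By Cauchy–Schwarz, this is positive unless $\Omega$ is constant.

For Thurstone, $S_0$ has density $2\Phi(\sqrt{2s}\,t)$ relative to $\mathsf N(0,1)$. This is the law of $(\sqrt{2s}\,|G|+G')/\sqrt{1+2s}$ (Henze, 1986). ∎

*Proposition 2.* For linear scores, the denoising loss at each time is strictly convex and depends on the training pairs only through their second moments. We may therefore replace their empirical law by the centered Gaussian with the same second moments. For that law, the unrestricted minimizer is the true conditional score (Vincent, 2011), namely
$$-\big(e^{-t}\hat C+(1-e^{-t})I\big)^{-1}\big(x-e^{-t/2}y\,\overline{yx}/\overline{y^2}\big).$$
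This score belongs to our class for any $V$ whose range contains the training designs. Its backward process returns the stated Gaussian. ∎

### A.2 Proofs of Theorems 3(i) and 4(i)

Write $\|\cdot\|_2$ for the $L^2$ norm over the data, and let $\varepsilon_j=(1+d/n)^{j/2}n^{-1/2}$.

The function $s\,c(s)^2=\frac2\pi\big(\mathbb E\sqrt{s/(s+\Omega)}\big)^2$ has positive derivative and is less than one. Hence (1) gives $p:=|\mu|^2\in[p_0,1]$.

Each $w_i$ is a $\mathsf N(0,\Sigma)$ vector multiplied by a sign. The Marcinkiewicz–Zygmund inequality therefore gives
$$\mathbb E|\hat\mu|^6\le C(1+d/n)^3,\qquad \mathbb E|\hat\mu^\top\mu-p|^6\le Cn^{-3}.$$

Condition on $\hat\mu$. By Lemma 1, the margins are i.i.d. with mean $\hat\mu^\top\mu$, third cumulant $\kappa(s)(\hat\mu^\top\mu)^3$, and sixth moment at most $15|\hat\mu|^6$. The statistic $\hat k_3$ is an unbiased U-statistic for that cumulant, with a homogeneous cubic kernel. Its conditional variance is thus at most $C|\hat\mu|^6/n$. Consequently
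$$\|\hat p-p\|_2\le C\varepsilon_1,\qquad \|\hat k_3-\kappa(s)p^3\|_2\le C\varepsilon_3.$$
Since $\hat p\ge p_0$, we get $\|\hat k_3/\hat p^3-\kappa(s)\|_2\le C\varepsilon_3$. As $\kappa'$ is bounded below on $[s_-,s_+]$, it follows that $\|\hat s-s\|_2\le C\varepsilon_3$. This is Theorem 3(i).

By Proposition 2, the generated mean reward is $a\,c(\hat s)\,\beta^\top\overline{yx}/\hat p$. Given $\hat\mu$, the average $\beta^\top\overline{yx}$ has mean $\beta^\top\Sigma\hat\mu=\hat\mu^\top\mu/c(s)$ and variance at most $C(1+|\hat\mu|^2)/n$. Therefore
$$|a|^{-1}\|\mathrm{SubOpt}\|_2\le C\big(\varepsilon_1+\|\hat s-s\|_2\big). \tag{2}$$
This proves Theorem 4(i). ∎

### A.3 Proof of Proposition 6

We may assume $n\ge6$, since $\mathcal R\le1$.

(i) Run Algorithm 1 with $w_i$ equal to the label times the design, with $c\equiv1$, and without $\hat s$. Train on the designs in the second half of the labeled set. Now $\mathbb Ew_i=\Sigma\beta$ and $\mathbb Ew_iw_i^\top\preceq CI$. The second-moment calculations above give (2) without its last term.

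(ii) Let $\hat\mu'$ be the average of the $w_i$ in the second half, and set
$$\hat e=(N-d-1)\,\hat\mu^\top\Big(\sum_{j\le N}x_jx_j^\top\Big)^{+}\hat\mu'.$$
Put $u=\Sigma^{-1/2}\hat\mu$ and $u'=\Sigma^{-1/2}\hat\mu'$. Given $u$ and $u'$, the inverse Wishart formulas (von Rosen, 1988) show that $\hat e$ has mean $u^\top u'$ and variance
$$\frac{(N-d+1)(u^\top u')^2+(N-d-1)|u|^2|u'|^2}{(N-d)(N-d-3)}\le \frac{C|u|^2|u'|^2}{N}.$$
Also, $u^\top u'$ has mean $s\,c(s)^2$ and variance at most $C\varepsilon_1^2$. Since $N\ge\max\{n,d\}$, we obtain $\|\hat e-s\,c(s)^2\|_2\le C\varepsilon_1$. Define $\hat s$ by clipping $\hat e$ and inverting $s\mapsto s\,c(s)^2$, and apply (2). ∎

## Appendix B. Proofs of the Lower Bounds

Take $h^*=0$ and reveal $A$. By Lemma 1, the data are equivalent to $n$ copies of $w$ and $N$ samples from $\mathsf N(0,\Sigma)$.

We work along a sequence with $d\to\infty$, $N\le d^{1-\delta}$ and $1\le n\le d^{1-\delta'}$, for fixed $\delta,\delta'\in(0,1)$. Set
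$$K=\lceil32/\delta'\rceil,\quad T=\lceil1/\delta\rceil,\quad q=2T+1,\quad L=\log d,\quad s_*=(s_-+s_+)/2.$$
The value $s$ lies in a small fixed neighborhood of $s_*$ and may vary with $d$. Let $\Delta=|s-s_*|$ for Bradley–Terry and $\Delta=0$ for Thurstone. Put $\vartheta(s)=(\kappa(s)-\kappa(s_*))/2$, so that $|\vartheta|\le C\Delta$.

### B.1 The Hard Instances

**A substitute for $S$.** There are a constant $\varrho$ and laws $Q_s$ on a fixed finite set, with positive weights that are smooth in $s$, such that:

- $\omega(s)^2:=1/(s\,c(s)^2)-\varrho$ is positive;
- if $\zeta\sim Q_s$, then $\zeta+\omega(s)G$ has the same first $K$ moments as $S$.

In particular, $\zeta$ has mean $1$, second moment $\varrho$ and third cumulant $\kappa(s)$.

For Bradley–Terry, $S$ has a density. Its moment vector at $s_*$ is therefore interior to the convex hull of the moment curve, and hence interior to the hull of finitely many points of that curve. The deconvolved moments $\mathbb E(S+\mathrm i\omega G)^k$, $k\le K$, remain in this interior for a small $\omega>0$. Take this value as $\omega(s_*)$, which fixes $\varrho$. Near an interior point, positive weights can be chosen as affine functions of the moments. This gives $Q_s$.

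For Thurstone, take $\varrho=\pi/2$ and a single finitely supported law matching $K$ moments of $\sqrt{\pi/2}\,|G|$. In both models, $dQ_s/dQ_{s_*}=1+O(\Delta)$.

**The prior.** Let $M\in\mathbb R^{d\times q}$ have i.i.d. $\mathsf N(0,1/d)$ entries, and put $W=M^\top M$. Let $J\succ0$ be the $q\times q$ tridiagonal matrix with diagonal entries $2$ and adjacent entries $1$. With $\mathbf e_j$ the basis vectors of $\mathbb R^q$, set
$$\mu=rM\mathbf e_1,\qquad \Gamma=3I+M(J+\tau^2\mathbf e_q\mathbf e_q^\top)M^\top,\qquad \Sigma=\Gamma+\varrho\mu\mu^\top.$$
We choose the scalars $r$ and $\tau$ so that
$$\mu^\top\Gamma^{-1}\mu=r^2\big[(3W^{-1}+J+\tau^2\mathbf e_q\mathbf e_q^\top)^{-1}\big]_{11}=\omega(s)^{-2}. \tag{3}$$

Fix $r>0$ by imposing (3) at $(s,W,\tau)=(s_*,I,1)$. The inverse of a positive definite tridiagonal matrix with nonzero adjacent entries has a nonzero corner entry. So the $\tau$-derivative in (3) is nonzero at that point. The implicit function theorem gives a smooth solution $\tau(s,W)\in[1/2,2]$ on an event $\mathcal G=\{|W-I|\le\epsilon_1\}$, for some constant $\epsilon_1\in(0,1)$. This event has probability $1-e^{-d/C}$ or more for large $d$. Extend $\tau$ to a Lipschitz function of all $W$ by projecting $W$ onto that ball.

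By Sherman–Morrison, (3) says that $\mu^\top\Sigma^{-1}\mu=s\,c(s)^2$. On $\mathcal G$, set $\beta=\Sigma^{-1}\mu/c(s)$, which has reward variance exactly $s$. Off $\mathcal G$, set $\beta=0$.

On $\mathcal G$ we have $3I\preceq\Sigma\preceq(19+2\varrho r^2)I$, with $r^2\le8\omega(s_*)^{-2}$. A fixed rescaling of the designs and of $\beta$ therefore gives Assumption 1 for all sufficiently small $\lambda$. The required bound on $\lambda$ depends only on $s_*$ and, for Bradley–Terry, on $K$. We keep the unscaled coordinates.

On $\mathcal G$ we can write $\beta=Mb(s,W)$ with $b$ smooth. For $b(s)=b(s,I)$,
$$\mathbb E|\beta-Mb(s)|=O(d^{-1/2}),\qquad b(s)=b_1/c(s)+b_2\,s\,c(s), \tag{4}$$
where $b_1,b_2$ are fixed vectors. To see the second identity, note that $c(s)b(s)=r\Sigma_s^{-1}\mathbf e_1$, where
$$\Sigma_s=3I+J+\varrho r^2\mathbf e_1\mathbf e_1^\top+\tau(s,I)^2\mathbf e_q\mathbf e_q^\top.$$
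By Sherman–Morrison, this vector moves on a line with direction $\Sigma_{s_*}^{-1}\mathbf e_q$. That direction has a nonzero first coordinate. So the vector is an affine function of its own first coordinate, which equals $s\,c(s)^2/r$.

**The surrogate experiment.** Replace the law of each $w_i$ by that of $\zeta_i\mu+\mathsf N(0,\Gamma)$, with $\zeta_i\sim Q_s$. On $\mathcal G$, this amounts to replacing $S$ by $\zeta+\omega(s)G$ in (1).

The surrogate data can be produced from the two matrices
$$X=MZ^\top+G,\qquad X'=\tau M\mathbf e_q\xi^\top+G'.$$
Here $\xi\sim\mathsf N(0,I_{N+n})$, and $Z$ has $N+2n$ independent rows:

- $n$ *discrete rows* $r\zeta_i\mathbf e_1$;
- $n$ *Gaussian rows* with law $\mathsf N(0,J)$;
- $N$ *Gaussian rows* with law $\mathsf N(0,J+\varrho r^2\mathbf e_1\mathbf e_1^\top)$.

To form $w_i$, add one column of $X$ of each of the first two types and one column of $X'$. To form an unlabeled sample, add a column of the third type, a column of $X'$, and fresh standard Gaussian noise.

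Let $\mathbb P_s$ and $\mathbb E_s$ refer to this experiment, including the prior on $M$. Independent auxiliary randomness is always regarded as observed.

### B.2 Three Lemmas

Appendix C proves the following statements.

**Lemma 7 (Replacement).** Condition on any $W$ allowed by $\mathcal G$. Let $\phi$ map the data into the unit ball of $\mathbb R\times\mathbb R^d\times\mathbb R^{d\times d}$. The expectations of $\langle\phi,(1,\beta,\beta\beta^\top)\rangle$ in the true and surrogate experiments differ by $O(d^{-3})$.

**Lemma 8 (A more informative experiment).** Suppose $\Delta n^2\le d^{3/2}$. One can construct, jointly with $M$, an observation $\mathcal Y$ that determines $(X,X')$ by a rule independent of $s$. There are a law $\mathbb Q$ and matrix-valued functions $\Lambda_0,\Lambda_1$ of $\mathcal Y$, also independent of $s$, such that under $\mathbb P_s$:

- (a) $\mathrm{TV}(\mathrm{Law}(\mathcal Y),\mathbb Q)\le C\Delta n^2/d^{3/2}+o(1)$;
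- (b) $\big|\mathbb E_s[M\mid\mathcal Y]-\Lambda_0-\vartheta(s)\Lambda_1\big|=O_P(d^{-1/2})$.

**Lemma 9 (Anti-concentration).** Let $m\in\mathbb R^d$ be a possibly randomized function of $(X,X')$. If $\beta^\top m-1=o_P(1+|m|/\sqrt d)$ under $\mathbb P_s$, then $|m|=o_P(\sqrt d)$.

### B.3 Proofs of Theorems 3(ii), 4(ii) and 5

*Theorem 3(ii).* Take $\delta'=\delta$ and $s=s_*+\epsilon\min\{1,d^{3/2}/n^2\}$, with $\epsilon$ a small constant. Condition the priors for $s$ and $s_*$ on $\mathcal G$. By Lemmas 7 and 8(a), the two laws of the true data are within total variation $1/2$ for large $d$. Le Cam's two-point inequality gives the bound. ∎

*Theorems 4(ii) and 5.* Sufficiency in Theorem 4(ii) follows from part (i). For necessity, pass to a subsequence with $n=O(d^{3/4})$. Take $\delta'=1/5$ and decrease $\delta$ so that $N\le d^{1-\delta}$. For Theorem 5, take $\delta'=\delta$. In both cases, the required bound on $\lambda$ depends only on $s_*$. Suppose, for a contradiction, that $\mathcal R\to0$ along a subsequence.

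First, on no interval is the constant $1$ in the span of
$$1/c,\qquad sc,\qquad \kappa/c,\qquad \kappa sc. \tag{5}$$
Otherwise, by analyticity, $c$ would be a linear combination of $1$, $sc^2$, $\kappa$ and $\kappa sc^2$ on all of $(0,\infty)$. Since $\mathbb E\Omega<\infty$, each of these equals a constant plus $O(1/s)$ as $s\to\infty$. This contradicts $c(s)\asymp s^{-1/2}$.

By linear duality, every neighborhood of $s_*$ therefore contains points $s_1,\dots,s_5$ with real weights $\alpha_j$ such that $\sum_j\alpha_j=1$ and $\sum_j\alpha_jf(s_j)=0$ for each $f$ in (5). Fix such points, close enough to $s_*$ that Lemma 8 applies and the bound in (a) is eventually at most $1/10$.

Let $m$ be the latent mean of a near-minimax generator's output, divided by $a$. Consider
$$\ell=\frac{(\beta^\top m-1)^2}{1+|m|^2/d}.$$
For each $s_j$, its expectation in the true experiment, given $\mathcal G$, tends to zero. It is linear in $(1,\beta,\beta\beta^\top)$ with coefficients of norm $O(d)$, and it is at most $1$ off $\mathcal G$. Lemma 7 therefore gives $\mathbb E_{s_j}\ell\to0$.

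Lemma 9 now gives $|m|=o_P(\sqrt d)$. By conditional Jensen, $m^\top\mathbb E_{s_j}[\beta\mid\mathcal Y]\to1$ in probability. Using (4) and Lemma 8(b),
$$\Pi_j:=m^\top\big(\Lambda_0+\vartheta(s_j)\Lambda_1\big)b(s_j)\longrightarrow1\quad\text{in }\mathbb P_{s_j}\text{-probability}.$$
Each $\Pi_j$ is a function of the observation. By Lemma 8(a), all five are $1+o(1)$ simultaneously with $\mathbb Q$-probability at least $1/2-o(1)$. But (4) and the choice of weights give $\sum_j\alpha_j\Pi_j=0$ identically, while $\sum_j\alpha_j=1$. This is a contradiction. ∎

## Appendix C. Supporting Lemmas and Proofs

Call a quantity *negligible* if it is $O(d^{-k})$ for every $k$.

### C.1 Proof of Lemma 7

Given $W$, we have $M=OW^{1/2}$ for a uniformly random orthonormal frame $O$. Divide all samples by $\sqrt3$. In either experiment, each sample then has a density $f(O^\top x)$ relative to $\mathsf N(0,I_d)$. Its component $O^\top x$ is sub-Gaussian with bounded Lebesgue density.

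Condition each such component on having norm at most $L$. This changes laws and moments of order at most $K$ negligibly, and it ensures $f\le e^{CL^2}$.

**Hermite bounds.** For a function $f$ on $\mathbb R^q$, let $f_k$ be its Hermite component of degree $k$, and put $f_O=f(O^\top\cdot)$. For two frames with overlap $\rho=O^\top O'$, the Gaussian inner product satisfies
$$|\langle f_O,f_{O'}\rangle|\le\sum_k\|\rho\|^k\|f_k\|_{L^2}^2.$$
Mehler's kernel with correlation $L^{-2}$ is bounded on the ball of radius $L$. Hence $\sum_kL^{-2k}\|f_k\|_{L^2}^2\le C$ for each of our densities and for their differences. We use this in two ways.

First, an unlabeled sample has $f_0=1$ and $f_1=0$. Treating $\|\rho\|\le L^{-2}$ and $\|\rho\|>L^{-2}$ separately gives $\langle f_O,f_{O'}\rangle\le\exp(CL^6\|\rho\|^2)$.

Second, let $\varphi$ be the difference between the true and surrogate densities of a $w_i$. Its components of degree at most $K$ are negligible. So for $\|\rho\|\le t:=d^{-\delta'/4}$,
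$$|\langle\varphi_O,\varphi_{O'}\rangle|\le C(tL^2)^{K+1}\le Cd^{-8}. \tag{6}$$

**Replacing one sample at a time.** The vector $(1,\beta,\beta\beta^\top)$ is a bounded function of $O$. By Cauchy–Schwarz, replacing one $w_i$ changes the expectation by at most
$$C\big(\mathbb E|\langle\varphi_O,\varphi_{O'}\rangle|\big)^{1/2},$$
where $O,O'$ are independent posterior draws given the other samples.

Let $\mathcal L_O$ be the likelihood ratio of those other samples against standard Gaussians, and let $\bar{\mathcal L}$ be its average over $O$. The event $\bar{\mathcal L}<\epsilon$ has mixture probability at most $\epsilon$. Therefore
$$\mathbb P(\|\rho\|>t)\le\epsilon+\epsilon^{-1}\,\mathbb E_{\rm unif}\big[\mathbf 1\{\|\rho\|>t\}\langle\mathcal L_O,\mathcal L_{O'}\rangle\big],$$
where the last expectation is over independent uniform frames.

The inner product is at most $\exp(CnL^2+CNL^6\|\rho\|^2)$. Uniform frames satisfy $\mathbb P(\|\rho\|>u)\le Ce^{-du^2/C}$. Since $NL^6=o(d)$ and $nL^2=o(dt^2)$, optimizing over $\epsilon$ gives $\mathbb P(\|\rho\|>t)\le Ce^{-\sqrt d/C}$.

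This remains negligible after multiplication by $\|\varphi\|_{L^2}^2\le e^{CL^2}$. By (6), each replacement costs $O(d^{-4})$, and there are at most $d$ replacements. ∎

### C.2 Proof of Lemma 8

We split $X$ into messages. Each one reveals information about $M$ alone or about $Z$ alone, and the final remainder looks like noise.

**Step 1: The messages.** Let $\sigma^2=1/(4T+1)$, $\hat M_0=0$ and $\hat Z_0=0$. Let $\mathcal F_t$ be generated by the messages of the first $t$ rounds. In round $t=1,\dots,2T$, set
$$\hat Z_t=\begin{cases}\mathbb E_{s_*}[Z\mid\mathcal F_{t-1}],&t\le T,\\ \mathbb E_s[Z\mid\mathcal F_{t-1}],&t>T,\end{cases}\qquad B_t=\hat Z_t-\hat Z_{t-1}.$$
The first case means Bayes' formula for $s_*$, evaluated at the actual messages. The two messages of round $t$ are $Y_t$ and $Y_t'$, defined by
$$Y_t=(M-\hat M_{t-1})B_t^\top+\sigma G_t,\qquad \hat M_t=\mathbb E_s[M\mid\mathcal F_{t-1},Y_t],$$
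$$R_t=\hat M_t-\hat M_{t-1},\qquad Y_t'=R_t(Z-\hat Z_t)^\top+\sigma G_t'.$$
Define $B_{2T+1}$ by the same rule, and put
$$Y_\infty=(M-\hat M_{2T})(Z-\hat Z_{2T})^\top+\sigma G_\infty.$$
The signals telescope to $MZ^\top$ and the noise variances sum to one. So we may take $X=\sum_t(Y_t+Y_t')+Y_\infty$.

Let $\mathcal Y$ consist of all the messages, $Y_\infty$ and $X'$. Under $\mathbb Q$, the first $T$ rounds have their $\mathbb P_{s_*}$ law, and every other matrix is independent pure noise.

**Step 2: The posterior.** The likelihood of $Y_t$ involves only $M$, and that of $Y_t'$ factorizes over the rows of $Z$. So $M$ and the rows of $Z$ remain independent given the messages.

The rows of $M-\hat M_t$ are conditionally i.i.d. $\mathsf N(0,\Xi_t/d)$, where
$$\Xi_t=\Big(I+\sum_{k\le t}\frac{B_k^\top B_k}{\sigma^2d}\Big)^{-1},\qquad R_t=\frac{Y_tB_t\Xi_t}{\sigma^2d}. \tag{7}$$
Let $B_{t,i}$ be row $i$ of $B_t$ and $Y'_{t,i}$ be column $i$ of $Y'_t$. For a Gaussian row with prior covariance $J_i$,
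$$B_{t+1,i}=\frac{J_{i,t}R_t^\top Y'_{t,i}}{\sigma^2},\qquad J_{i,t}=(J_i^{-1}+P_t)^{-1},\qquad P_t=\sum_{k\le t}\frac{R_k^\top R_k}{\sigma^2}. \tag{8}$$

We have $J_{i,t}=J_i(I-P_tJ_{i,t})$, and $J_i$ is tridiagonal. By induction, $B_t$ and $R_t$ vanish outside their first $t$ columns. In particular,
$$\hat M_{2T}\,\mathbf e_q=0. \tag{9}$$

The increments satisfy
$$\mathbb E[|R_t|^2\mid\mathcal F_{t-1}]\le C|B_t|^2/d,\qquad \mathbb E[|B_{t+1,i}|^2\mid\mathcal F_{t-1},Y_t]\le C|R_t|^2. \tag{10}$$
The first expectation equals $\operatorname{tr}(\Xi_{t-1}-\Xi_t)$, which gives the first bound.

The second bound holds whenever $\hat Z_t$ and $\hat Z_{t+1}$ are posterior means under the law in force. Each conditional row is either bounded or Gaussian with covariance at most $J_i$, so it is uniformly sub-Gaussian. By the entropy inequality, the expected squared change of its mean is at most $C$ times its mutual information with $Y'_{t,i}$. That information is at most $C|R_t|^2$.

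**Step 3: The first $T$ rounds.** For a discrete row, the posterior of $\zeta_i$ is $Q_s$ tilted by
$$\exp\big(\eta_i(\zeta-1)-\gamma(\zeta-1)^2/2\big).$$
Round $t$ increases $\gamma$ by $r^2|R_t\mathbf e_1|^2/\sigma^2$. It changes $\eta_i$ by at most $C(|R_t^\top Y'_{t,i}|+|R_t|^2)$. The posterior mean is Lipschitz in $(\eta_i,\gamma)$, because $\zeta$ is bounded.

With probability $1-o(1)$ under every $\mathbb P_s$, we have $\|M\|\le2$ and $|Z|\le\sqrt d$, and all noise matrices have operator norm at most $3\sqrt d$. On this event, start from $|B_1|=r\sqrt n$ and use (7), (8) and the Lipschitz bound. Induction gives, for $t\le T$,
$$\|Y_t\|+\|Y_t'\|\le C\sqrt d,\qquad |B_t|\le C\sqrt n,\qquad |R_t|\le C\sqrt{n/d}.$$
After round $T$ we therefore have $\gamma\le\bar\gamma:=Cn/d$.

Realize $\eta_i$ as the value at time $\gamma$ of a Brownian motion with drift $\zeta_i-1$. The first $T$ rounds can be generated by reading these $n$ paths up to time $\gamma$, using a randomized procedure that does not depend on $s$.

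Put $u_i=|\eta_i|+\sqrt\gamma$. The signed measure $Q_s-Q_{s_*}$ has total variation $O(\Delta)$ and annihilates quadratics. It integrates $(\zeta-1)^3$ to $2\vartheta$. Taylor expansion of the tilt shows that the likelihood ratio of one path, for $s$ against $s_*$, is $1+O(\Delta u_i^3)$. The same expansion gives
$$\mathbb E_s[\zeta_i\mid\mathcal F_T]-\mathbb E_{s_*}[\zeta_i\mid\mathcal F_T]=\vartheta(\eta_i^2-\gamma)+O(\Delta u_i^3). \tag{11}$$
For $u_i>1$, both claims follow instead from $dQ_s/dQ_{s_*}=1+O(\Delta)$.

On $[0,\bar\gamma]$, one path thus has $\chi^2$-divergence at most $C\Delta^2\bar\gamma^3$. The $n$ paths have $\chi^2$-divergence at most $C\Delta^2n^4/d^3=O(1)$. This has two consequences:

- The laws of the first $T$ rounds under $s$ and $s_*$ are within total variation $C\Delta n^2/d^{3/2}+o(1)$.
- Events in $\mathcal F_T$ with vanishing $\mathbb P_{s_*}$-probability also have vanishing $\mathbb P_s$-probability.

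By (10), the matrix $\mathbb E_{s_*}[Z\mid\mathcal F_T]-\hat Z_T$ has expected squared norm at most $Cn(N/d)^T=o(1)$ under $\mathbb P_{s_*}$. It is therefore $o_P(1)$ under $\mathbb P_s$ as well.

Let $H$ have discrete rows $r(\eta_i^2-\gamma)\mathbf e_1$ and all other rows zero. Brownian maximal inequalities give $\sum_iu_i^{2k}=O_P(n\bar\gamma^k)$ for $k=2,3$. With (11), this yields
$$|B_{T+1}-\vartheta H|=O_P(1),\qquad |B_{T+1}|^2=O_P(1+\Delta^2n^3/d^2)=O_P(d^{1/4}). \tag{12}$$

**Step 4: The last $T$ rounds.** Apply (10) under $\mathbb P_s$, conditionally on $\mathcal F_T$. For $T<t\le2T$,
$$|B_t|^2=O_P(d^{1/4}),\qquad |R_t|^2=O_P(d^{-3/4}),\qquad |B_{2T+1}|=o_P(1).$$
The discrete rows of $B_{t+1}$ have total squared norm $O_P(n|B_{T+1}|^2/d)$. By (12) and $\Delta^2n^4\le d^3$, this is $O_P(1)$.

These messages look like noise. Given the past, the rows of $Y_t$ are i.i.d. $\mathsf N(0,\sigma^2I+B_t\Xi_{t-1}B_t^\top/d)$. The KL divergence of $Y_t$ from pure noise is thus at most $C|B_t|^4/d=o_P(1)$.

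Column $i$ of $Y_t'$ is $R_t\chi$ plus noise, where $\chi$ is centered and sub-Gaussian. With $\chi^\circ$ an independent copy, its $\chi^2$-divergence from noise is
$$\mathbb E\exp(\chi^\top R_t^\top R_t\chi^\circ/\sigma^2)-1\le C|R_t|^4$$
when $|R_t|$ is small. The columns are conditionally independent and $N|R_t|^4=o_P(1)$. Replacing all messages of these rounds by noise therefore costs $o(1)$ in total variation. In particular, their operator norms are $O_P(\sqrt d)$.

Now linearize (7) and (8). Start from $\bar B_{T+1}=H$, and set
$$\bar R_t=\frac{Y_t\bar B_t\Xi_T}{\sigma^2d},\qquad \bar B_{t+1,i}=\frac{J_{i,T}\bar R_t^\top Y'_{t,i}}{\sigma^2}$$
for Gaussian rows, with the discrete rows of $\bar B_{t+1}$ equal to zero. These functions of the messages do not depend on $s$.

Both $\|\Xi_t-\Xi_T\|$ and $\max_i\|J_{i,t}-J_{i,T}\|$ are $O_P(d^{-3/4})$. Hence
$$|R_t-\vartheta\bar R_t|\le O_P(d^{-1/2})\big(|B_t-\vartheta\bar B_t|+d^{-3/4}|B_t|\big),$$
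$$|B_{t+1}-\vartheta\bar B_{t+1}|\le O_P(d^{1/2})\big(|R_t-\vartheta\bar R_t|+d^{-3/4}|R_t|\big)+O_P(1).$$
Define $\Lambda_0=\hat M_T$ and $\Lambda_1=\sum_{T<t\le 2T}\bar R_t$. Induction from (12) gives
$$|\hat M_{2T}-\Lambda_0-\vartheta\Lambda_1|=O_P(d^{-1/2}). \tag{13}$$

**Step 5: The remainder.** Condition on $\mathcal F_{2T}$. With probability $1-o(1)$, both $|\hat M_{2T}|$ and $|B_{2T+1}|$ are at most one; assume this. Put $\tilde M=M-\hat M_{2T}$ and $\tilde Z=Z-\hat Z_{2T}$. The conditional mean of $\tilde Z$ is $B_{2T+1}$. By (9),
$$Y_\infty=\tilde M\tilde Z^\top+\sigma G_\infty,\qquad X'=\tau\tilde M\mathbf e_q\xi^\top+G'.$$
It remains to show that this pair is within $o(1)$ of pure noise in total variation, and that
$$\mathbb E\big|\mathbb E[\tilde M\mid Y_\infty,X']\big|\le Cd^{-1/2}. \tag{14}$$

Condition further on $\|\tilde M\|\le2$, $|\tilde Z_i-B_{2T+1,i}|\le L$ and $|\xi_i|\le L$ for all $i$. This changes both quantities negligibly. It preserves independence, the means, and the symmetry of $\tilde M$ and $\xi$.

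Let $\mathcal L$ be the likelihood ratio of the pair against noise, given the latent variables. Mark an independent copy of those variables by $\circ$, and put $\rho=\tilde M^\top\tilde M^\circ$. The Gaussian second-moment identity gives
$$\mathbb E_{\rm noise}(\mathbb E_{\rm latent}\mathcal L)^2=\mathbb Ee^\Psi,\qquad \mathbb E_{\rm noise}\big|\mathbb E_{\rm latent}[\tilde M\mathcal L]\big|^2=\mathbb E[\operatorname{tr}(\rho)e^\Psi],$$
where
$$\Psi=\sum_i\log\mathbb E\,e^{\tilde Z_i^\top\rho\tilde Z_i^\circ/\sigma^2}+\sum_i\log\mathbb E\,e^{\tau\tau^\circ\rho_{qq}\xi_i\xi_i^\circ}.$$
The expectations inside $\Psi$ hold $\tilde M$ and $\tilde M^\circ$ fixed.

Hoeffding's lemma gives $|\Psi|\le C|\rho|+CNL^4|\rho|^2$. The entries of $\sqrt d\,\rho$ are uniformly sub-Gaussian, and $NL^4=o(d)$. Thus $\mathbb Ee^\Psi=1+o(1)$, which proves closeness to noise.

For (14), let $\Psi^-$ be the value of $\Psi$ after changing the sign of $\tilde M^\circ$. This changes the sign of $\rho$, and it changes $\tau^\circ$ by at most $C|\hat M_{2T}^\top\tilde M^\circ|$. A random variable with $|U|\le u$ satisfies $\log\mathbb Ee^U-\log\mathbb Ee^{-U}=2\mathbb EU+O(u^3)$. Also, $v\mapsto\log\mathbb Ee^{v\xi_i\xi_i^\circ}$ is even, with derivative at most $L^4|v|$ in absolute value. Hence
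$$|\Psi-\Psi^-|\le C|\rho|+CNL^6|\rho|^2\big(|\rho|+|\hat M_{2T}^\top\tilde M^\circ|\big).$$
The last norm is also sub-Gaussian at scale $d^{-1/2}$. By symmetry and Hölder's inequality,
$$\mathbb E[\operatorname{tr}(\rho)e^\Psi]=\tfrac12\mathbb E\big[\operatorname{tr}(\rho)(e^\Psi-e^{\Psi^-})\big]\le C\big(d^{-1}+NL^6d^{-2}\big)\le C/d.$$
The left side of (14) equals $\mathbb E_{\rm noise}|\mathbb E_{\rm latent}[\tilde M\mathcal L]|$, so Cauchy–Schwarz proves (14).

Adding the total variation bounds from Steps 3, 4 and 5 gives (a). Equations (13) and (14) give (b). ∎

### C.3 Proof of Lemma 9

Replace $\tau(s,W)$ by $\tau(s,I)$ in $X'$. Given the latent variables, this shifts the mean of $X'$ by $O_P(\sqrt{N/d})$ in Frobenius norm. The joint law of all variables therefore changes by $o(1)$ in total variation.

After this replacement, condition on $(Z,\xi,X,X')$ and the auxiliary randomness. The rows of $M$ are then independent Gaussians with covariance
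$$\big(dI+Z^\top Z+\tau(s,I)^2|\xi|^2\mathbf e_q\mathbf e_q^\top\big)^{-1}=(I+o_P(1))/d.$$
By the law of total variance, the conditional mean of $M$ has norm $o_P(1)$. Hence $|M^\top m|=o_P(1)|m|$. Since $b(s,W)-b(s)=O_P(d^{-1/2})$,
$$\beta^\top m=m^\top Mb(s)+o_P(1)\,|m|/\sqrt d.$$

The first term is conditionally Gaussian, with standard deviation $(|b(s)|+o_P(1))|m|/\sqrt d$. The norm $|b(s)|$ is bounded away from zero. So for fixed $t,\epsilon>0$,
$$\mathbb P_s\big(|m|\ge t\sqrt d,\ \ |\beta^\top m-1|\le\epsilon|m|/\sqrt d\big)\le C\epsilon+o(1).$$
By hypothesis, dropping the second condition changes this probability by $o(1)$. Letting $\epsilon\to0$ gives $\mathbb P_s(|m|\ge t\sqrt d)\to0$. ∎
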